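\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\alg}[1]{\mathbf{#1}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\SMP}{SMP}
\DeclareMathOperator{\Sg}{Sg}

\title{The growth of primitive positive definitions\\ beyond few subpowers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a finite constraint language $\Gamma$ on a finite domain, let $\ell_\Gamma(n)$ be the formula length needed to define every $n$-ary relation that has a primitive positive (pp) definition from $\Gamma$. Bul\'in and Kompatscher conjectured that $\ell_\Gamma$ is polynomially bounded if $\Gamma$ has few subpowers. For all other languages it is at least exponential and at most doubly exponential. We show that there is no gap in this range: for every nondecreasing function $S$ computable in linear space from unary input, some tractable language containing all constants has $\ell_\Gamma(n)=2^{S(n)+O(n)}$. It follows that it is undecidable whether a given language has pp-definitions of exponential length. We also prove that every language without few subpowers pp-interprets a language that needs doubly exponential definitions and whose polymorphism algebra has a PSPACE-hard subpower membership problem. Thus the languages with few subpowers form the largest class closed under pp-interpretations in which doubly exponential growth does not occur.
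\end{abstract}

\section{Introduction}

A \emph{constraint language} is a finite set $\Gamma$ of relations on a finite domain. The problem $\CSP(\Gamma)$ asks whether a given conjunction of constraints from $\Gamma$ is satisfiable; it is always in P or NP-complete \cite{Bulatov,Zhuk}. The basic way to compare two languages is to simulate the relations of one by gadgets over the other, that is, by \emph{primitive positive (pp-) formulas}. Polymorphisms determine exactly which gadgets exist \cite{Geiger,BKKR}. They say much less about their size, since the standard gadget for an $n$-ary relation can be doubly exponential in $n$.

Let $\ell_\Gamma(n)$ be the least number such that every $n$-ary relation pp-definable from $\Gamma$ has a definition of at most that length. Lagerkvist and Wahlstr\"om \cite{LW} determined the Boolean languages for which $\ell_\Gamma$ is polynomially bounded. Bul\'in and Kompatscher \cite{BK} conjectured that on any finite domain these are the languages with \emph{few subpowers} \cite{BIMMVW}, which define only $2^{n^{O(1)}}$ relations of arity $n$. They proved this when the polymorphism algebra generates a residually finite variety. For a language without few subpowers, counting and the standard gadget give
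\begin{equation}\label{eq:range}
2^{\Omega(n)}\le \ell_\Gamma(n)\le 2^{2^{O(n)}}.
\end{equation}

In this paper we ask what happens in the range \eqref{eq:range}. There is reason to expect a short list of possibilities. The logarithm of the number of definable relations and the size of generating sets are each either polynomial or exponential \cite{BIMMVW}, and one can decide which case occurs \cite{Barto}. The conjecture of \cite{BK} says that, for few subpowers, formula length behaves like these two measures.

Our first result, Theorem~\ref{thm:spectrum}, shows that no such list exists. Let $S$ be any nondecreasing function such that $S(n)$ can be computed in space $O(n)$. Then there is a language $\Gamma$ with
\[
2^{S(n)-1}\le \ell_\Gamma(n)\le 2^{S(n)+O(n)}.
\]
For example, $\log\ell_\Gamma(n)$ can be of order $n\log n$, of order $n^\alpha$ for any rational $\alpha>1$, or of order $2^{\sqrt n}$. Every length function is nondecreasing, computable, and at most doubly exponential. So, up to a factor $2^{O(n)}$, our sufficient conditions differ from the necessary ones only in the space allowed for computing $S$. The languages contain all constants and have a semilattice polymorphism, so their CSPs are solved by arc consistency. As a consequence, no algorithm distinguishes exponential from doubly exponential growth (Corollary~\ref{cor:undecidable}).

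Our second result, Theorem~\ref{thm:dichotomy}, shows that a dichotomy does hold for classes closed under pp-interpretations, as the usual tractability classes are. If $\Gamma$ has few subpowers, then every language that it pp-interprets has definitions of length $2^{n^{O(1)}}$. We prove that \emph{every} other $\Gamma$ pp-interprets a language $\Delta$ with $\ell_\Delta(n)=\Omega(2^{2^{n-2}})$. The subpower membership problem of the polymorphism algebra of $\Delta$ is PSPACE-hard (Theorem~\ref{thm:smp}). We do not address the conjecture of \cite{BK} itself, and none of our results depends on it.

Let us compare this with earlier lower bounds. Zhuk and Martin \cite{ZM} gave explicit relations that need exponentially many quantifiers over a fixed three-element language. Willard \cite{Willard} showed that gadgets can be exponentially larger than the tables of the relations involved, and that pp-definability is coNEXPTIME-complete; see also \cite{tCD}. In those two papers the language varies with the input. Running a machine on the coordinates of a power is a familiar source of long derivations \cite{Kozen,Kozik}, and we use it too. The new points are an \emph{upper} bound that holds for all definable relations, most of which encode no computation, and a lower bound that assumes only the failure of few subpowers.

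Our first result is analogous to the theorem of Sapir, Birget and Rips on Dehn functions \cite{SBR}. The use of a flat semilattice, and of operations that detect malformed encodings, goes back to McKenzie \cite{McKenzie}. The second result rests on a theorem of Barto \cite{Barto}. Bova, Chen and Valeriote \cite{BCV} earlier used the failure of congruence modularity to prove that comparing pp-formulas is hard.

\subsection*{Organization of the paper}

Section~\ref{sec:prelim} defines the length function and recalls the general bounds. Section~\ref{sec:tools} relates pp-formulas to circuits over partial algebras and to words read by reversible automata. The two main theorems are proved in Section~\ref{sec:main}. Section~\ref{sec:smp} treats subpower membership, and Section~\ref{sec:discussion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. A \emph{pp-formula} over a constraint language $\Gamma$ on $A$ is an existentially quantified conjunction of atoms, each of which uses a relation of $\Gamma$ or equality. The set of $n$-ary relations defined by such formulas is $\langle\Gamma\rangle_n$. We say that $\Gamma$ \emph{contains all constants} if $\{a\}\in\Gamma$ for every $a\in A$. Constants in asymptotic notation may depend on the language. For background see \cite{BKW}.

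A language $\Delta$ on $B$ is \emph{pp-interpretable} in $\Gamma$ if there is a partial surjection $A^d\to B$ under which the preimages of $B$, of equality, and of the relations of $\Delta$ are pp-definable from $\Gamma$.

\subsection{The length function}

\begin{definition}
The \emph{length} $|\phi|$ of a pp-formula $\phi$ is its number of atoms. The \emph{length function} of $\Gamma$ is
\[
\ell_\Gamma(n)=\max_{R\in\langle\Gamma\rangle_n}\ \min\{|\phi| : \phi\text{ defines }R\text{ over }\Gamma\}.
\]
\end{definition}

Counting symbols or bits instead of atoms changes $\ell_\Gamma(n)$ by a factor of at most $2^{O(n)}$, which does not affect our theorems. The function $\ell_\Gamma$ is nondecreasing, since a definition of $R\times A$ gives one of $R$.

\subsection{Polymorphisms and few subpowers}

A \emph{polymorphism} of $\Gamma$ is an operation on $A$ that preserves all its relations. The polymorphisms form the \emph{polymorphism algebra} $\alg A=(A;\Pol(\Gamma))$. A nonempty relation is pp-definable if and only if it is a subuniverse of a power of $\alg A$ \cite{Geiger,BKKR}. Hence the subuniverse $\Sg(X)$ generated by a nonempty set $X\subseteq A^n$ is the least pp-definable relation containing $X$.

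The language $\Gamma$ has \emph{few subpowers} if $|\langle\Gamma\rangle_n|\le 2^{n^{O(1)}}$. By \cite{BIMMVW}, in that case every relation in $\langle\Gamma\rangle_n$ has $n^{O(1)}$ generators, and otherwise $|\langle\Gamma\rangle_n|\ge 2^{2^{\Omega(n)}}$. Having few subpowers is preserved by pp-interpretations, since taking preimages embeds $\langle\Delta\rangle_n$ in $\langle\Gamma\rangle_{dn}$. The following bounds are standard.

\begin{proposition}\label{prop:general}
The number $\ell_\Gamma(n)$ is computable from $\Gamma$ and $n$. If $\Gamma$ has few subpowers, then $\ell_\Gamma(n)\le 2^{n^{O(1)}}$. Otherwise \eqref{eq:range} holds.
\end{proposition}

\begin{proof}
Let $R$ be generated by $m\ge1$ tuples, and let $\bar c_i\in A^m$ list their $i$th entries. Take a variable $y_{\bar a}$ for each $\bar a\in A^m$. A conjunction of $2^{O(m)}$ atoms says that $\bar a\mapsto y_{\bar a}$ is a polymorphism. Adding the equalities $x_i=y_{\bar c_i}$ and quantifying all $y_{\bar a}$ defines $R$. The empty relation, if definable, has a definition of constant length. As $m\le|A|^n$, both upper bounds follow. The description by polymorphisms also lets us list $\langle\Gamma\rangle_n$, after which shortest definitions are found by search. The lower bound holds because formulas of length at most $L$ define at most $(n+L)^{O(L)}$ relations of arity $n$.
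\end{proof}

We need two results from universal algebra.

\begin{theorem}[Day \cite{Day}]\label{thm:day}
A variety is congruence modular if and only if it has terms $d_0,\dots,d_s$ in the variables $x,y,z,u$ such that $d_0\approx x$, $d_s\approx u$, $d_j(x,y,y,x)\approx x$ for all $j$, and
\begin{align*}
d_j(x,x,u,u)&\approx d_{j+1}(x,x,u,u)&&\text{for even }j<s,\\
d_j(x,y,y,u)&\approx d_{j+1}(x,y,y,u)&&\text{for odd }j<s.
\end{align*}
\end{theorem}

\begin{theorem}[Barto \cite{Barto}]\label{thm:barto}
If the polymorphism algebra of a finite constraint language $\Gamma$ on a finite domain generates a congruence modular variety, then $\Gamma$ has few subpowers.
\end{theorem}

\section{Algebraic tools and constructions}\label{sec:tools}

Sections~\ref{sec:partial} and~\ref{sec:keys} prepare the first main theorem, and Section~\ref{sec:switches} the second.

\subsection{Partial algebras and circuits}\label{sec:partial}

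A \emph{partial algebra} $\alg P$ is a finite set $P$ with finitely many partial operations. Nullary operations are allowed and are always defined. Let $\Omega$ be a finite nonempty set. An operation is \emph{applicable} to vectors from $P^\Omega$ if it is defined in every coordinate, and it then acts coordinatewise.

A \emph{circuit} over \emph{generators} $g_1,\dots,g_n\in P^\Omega$ is a sequence of gates, each applying an applicable operation to generators or to results of earlier gates. Its \emph{size} is the number of gates. A vector is \emph{generated} if it is a generator or is computed by a circuit. Let $c_{\alg P}(n)$ be the least positive number such that, for every $\Omega$ and every choice of at most $n$ generators, every generated vector has a circuit of size at most $c_{\alg P}(n)$. Coordinates that no generator distinguishes can be merged, so we may always assume $|\Omega|\le|P|^n$.

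We associate with $\alg P$ a language $\Gamma(\alg P)$ on $A=P\cup\{\bot\}$. For each $k$-ary operation $g$ it contains the relation
\[
G_g=\{(a_1,\dots,a_k,z)\in A^{k+1} : \text{some }a_i=\bot,\text{ or }g(a_1,\dots,a_k)\text{ is defined and equals }z\}.
\]
We call the first $k$ positions \emph{inputs} and the last one the \emph{output}. These relations are preserved by the semilattice operation with $a\wedge a=a$ and $a\wedge b=\bot$ for $a\ne b$. Indeed, if the meet of two tuples has no input $\bot$, then the tuples have the same inputs and hence the same output.

Assume that $\alg P$ has the total operation $\pi(x,y)=x$. Then $x=y$ is equivalent to the conjunction of $G_\pi(x,x,y)$ and $G_\pi(y,y,x)$. So equalities can be removed from a formula by at most doubling its length.

Let $\phi(x_1,\dots,x_n)$ be a formula without equalities, let $I\subseteq[n]$, and let $\Omega\subseteq A^n$ be a nonempty set of tuples with no $\bot$ at positions in $I$. We \emph{label} variables of $\phi$ by vectors in $P^\Omega$. First label $x_i$ by $g_i\colon r\mapsto r_i$, for $i\in I$. Then look for an atom $G_g(\bar y,z)$ such that the inputs are labelled, $g$ is applicable to their labels, and $z$ is quantified and unlabelled. Label $z$ by the result, and repeat as long as possible. By induction:
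\begin{itemize}
\item[(L1)] The labels are computed by a circuit of size at most $|\phi|$ over the $g_i$, $i\in I$.
\item[(L2)] If $r\in\Omega$ satisfies $\phi$, then every witnessing assignment gives each labelled variable the value of its label at $r$.
\end{itemize}

\begin{lemma}\label{lem:upper}
If $\alg P$ has the operation $\pi$, then $\ell_{\Gamma(\alg P)}(n)\le 2^{O(n)}c_{\alg P}(n)$.
\end{lemma}

\begin{proof}
Let $\phi$ define $R$ without equalities, and let $b\in A^n\setminus R$. We find a formula of length $O(n+c_{\alg P}(n))$ that holds on $R$ and fails at $b$. The conjunction of these formulas over all $b$ then defines $R$.

Put $I=\{i: b_i\ne\bot\}$ and $\Omega=\{b\}\cup\{r\in R: r_i\neq\bot\text{ for all }i\in I\}$, and label $\phi$. Evaluate the labels at $b$ and give all unlabelled variables the value $\bot$. This assignment extends $b$, so it violates some atom $G_g(\bar y,z)$. All inputs of that atom are labelled, say by $\bar u$. By (L2), $g(\bar u)$ is defined on $\Omega\setminus\{b\}$. There are two cases.
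\begin{enumerate}
\item[(a)] $g(\bar u)$ is undefined at $b$. In particular, $g$ is not nullary.
\item[(b)] $g$ is applicable to $\bar u$, with result $v$. As the labelling has stopped, $z$ is labelled or is a free variable $x_j$ with $j\notin I$. Its label, respectively the vector $r\mapsto r_j$, agrees with $v$ on $\Omega\setminus\{b\}$ by (L2), and differs from $v$ at $b$.
\end{enumerate}

Take circuits of size at most $c_{\alg P}(n)$ for the boundedly many generated vectors just mentioned. Write each gate as an atom with a new quantified output. We must make sure that these atoms do not exclude tuples of $R\setminus\Omega$. If $I\ne\emptyset$, use a chain of $\pi$-gates to compute a variable $h$ from all $x_i$, $i\in I$. For each such $x_i$, and each gate output $y$ of the circuits, introduce a \emph{guarded copy} $y'$ by the atom $G_\pi(y,h,y')$. Use only the guarded copies as inputs of the gates of the circuits. If $I=\emptyset$, then $R\subseteq\Omega$ and we take $y'=y$.

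In case (a), add the atom $G_g$ with the guarded variables for $\bar u$ as inputs and a new output. In case (b), add $G_\pi(v',v',z')$. Here $v'$ is the guarded variable for $v$, and $z'$ is the guarded variable for the label of $z$, or is $x_j$.

For $r\in\Omega$, the circuits force their variables to take the intended values. So the last atom can be satisfied if and only if $r\ne b$. For $r\in R\setminus\Omega$ we can set $h=\bot$. We can then give the value $\bot$ to all guarded copies and to the outputs of all non-nullary gates of the circuits. This satisfies the formula.
\end{proof}

\subsection{Keys and constants}\label{sec:keys}

An element $\star\in P$ is a \emph{key} if, for every total binary operation $h$ on $P$, the algebra $\alg P$ has the \emph{key operation} $(\star,x,y)\mapsto h(x,y)$, undefined for other first arguments. Write $\bar\star$ for the constant vector with value $\star$. Every generated vector is a coordinatewise function of the generators, and every $n$-ary operation on $P$ is a composition of $2^{O(n)}$ binary ones. Therefore:
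\begin{itemize}
\item[(K)] Once $\bar\star$ has been computed, every generated vector can be computed with $2^{O(n)}$ further gates.
\end{itemize}

Adding constants to $\Gamma(\alg P)$ would make the key freely available. We avoid this by working with several copies of $\alg P$.

\begin{proposition}\label{prop:key}
Let $\alg P$ be a partial algebra with a key and without nullary operations. One can construct a language $\Gamma$ that contains all constants, has a semilattice polymorphism, and satisfies:
\begin{enumerate}
\item[(i)] $\ell_\Gamma(n)\le2^{O(n)}c_{\alg P}(n)$;
\item[(ii)] if some $n$ vectors generate $\bar\star$, but only by circuits of size at least $d$, then $\ell_\Gamma(n)\ge d/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Define $\alg P'$ on $P\times\{0,1,2\}$, and call the second component the \emph{colour}. Each operation of $\alg P$ acts on arguments of equal colour and preserves that colour; it is undefined on arguments of different colours. Add the total operation $\pi$, all elements as nullary operations, and a nowhere defined unary operation. Finally add a unary operation $\op{test}$, which fixes $(\star,0)$ and $(\star,1)$ and is undefined elsewhere. Let $\Gamma=\Gamma(\alg P')\cup\{\{\bot\}\}$. An atom $\{\bot\}(x)$ is equivalent to an atom for the nowhere defined operation with a new output, so we may disregard such atoms.

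(i) A vector over $\alg P'$ consists of a vector over $\alg P$ and a \emph{colour pattern}. The operations $\pi$ and $\op{test}$ produce no new vectors. So a generated vector with a nonconstant pattern is generated, by operations of $\alg P$, from generators with that pattern. It needs at most $c_{\alg P}(n)$ gates. A generated vector with a constant pattern is a coordinatewise function of the generators with that pattern. A key of its colour is available as a constant, so it needs $2^{O(n)}$ gates. Now apply Lemma~\ref{lem:upper}.

(ii) View the coordinates of the given vectors as a set $\Omega_0\subseteq P^n$. Write $r^c$ for the tuple $r$ with all entries coloured $c$. Put $\Omega=\{r^0,r^1: r\in\Omega_0\}$ and $R=\Sg(\Omega)$, and fix $r\in\Omega_0$. A circuit for $\bar\star$ followed by $\op{test}$ gives a formula that holds on $\Omega$ and fails at $r^2$. Hence $r^2\notin R$.

Suppose that $R$ has a definition $\phi$ without equalities and with $|\phi|<d$. Label it, using $I=[n]$. By (L2), whenever the inputs of an atom are labelled, the operation is applicable and the output is labelled by the result. Every label has a constant pattern or the pattern $\kappa$ of the generators. By (L1), no label with pattern $\kappa$ has $\bar\star$ as its first component. Thus no such label is an input of $\op{test}$.

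Evaluate all labels at $r^0$, and change the colour to $2$ for the labels with pattern $\kappa$. Give unlabelled variables the value $\bot$. This satisfies every atom. Indeed, operations from $\alg P$ combine only labels with the same pattern, $\pi$ copies a label, and the other operations meet only constant patterns. So $r^2$ satisfies $\phi$, a contradiction. Removing equalities at most doubles the length, and (ii) follows.
\end{proof}

\subsection{Switches and reversible automata}\label{sec:switches}

In this subsection, $\Gamma$ is a language on $A$ without few subpowers. Let $\alg F\le\alg A^{A^2}$ be the algebra of binary polymorphisms, and denote the two projections by $0$ and $1$. It is the free algebra on $\{0,1\}$ in the variety generated by $\alg A$. Let $W$ be the subuniverse of $\alg F^3$ generated by
\[
(1,0,0),\ (1,1,1),\ (0,0,0),\ (0,1,1),\ (0,0,1),\ (0,1,0).
\]
These are the Boolean triples $(s,c,c')$ with $s=0$ or $c=c'$. We regard $s$ as a switch between two wires. The next lemma says that a closed switch still transmits information in $W$. Related two-variable tests for modularity appear in \cite{DKS}.

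\begin{lemma}\label{lem:switch}
There is a map $\chi\colon F\to\{0,1\}$ with $\chi(0)=0$ and $\chi(1)=1$ such that $(1,c,c')\in W$ implies $\chi(c)=\chi(c')$.
\end{lemma}

\begin{proof}
The relation $\{(c,c'):(1,c,c')\in W\}$ is symmetric. It suffices to show that it contains no path from $0$ to $1$. Such a path would give $6$-ary terms $t_1,\dots,t_k$ with
\begin{gather*}
t_i(x,x,y,y,y,y)\approx x,\qquad t_i(x,u,x,u,u,x)\approx t_{i+1}(x,u,x,u,x,u),\\
t_1(x,u,x,u,x,u)\approx x,\qquad t_k(x,u,x,u,u,x)\approx u.
\end{gather*}
Put $d_0=x$, $d_{2i-1}=t_i(x,u,y,z,y,z)$, $d_{2i}=t_i(x,u,y,z,z,y)$, and $d_{2k+1}=u$. These terms satisfy the identities of Theorem~\ref{thm:day}. By Theorem~\ref{thm:barto}, $\Gamma$ would have few subpowers.
\end{proof}

Fix a finite set $Q$ and $q_0\in Q$. An \emph{$n$-automaton} is a tuple $\alpha=(\alpha_1,\dots,\alpha_n)$ of partial injections of $Q$. The letter $i$ acts as $\alpha_i$, and the letter $i^{-1}$ as $\alpha_i^{-1}$. A word in these $2n$ letters is \emph{alive} in $\alpha$ if it can be read completely from $q_0$.

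Let $K$ be the set consisting of the elements $q\in Q$, two symbols $+$ and $-$, and the pairs $(q,q')$, $(q,-)$, $(-,q)$ for $q,q'\in Q$. Write $u[k]$ for the $k$th coordinate of $u\in F^K$. The language $\Delta_Q$ on $F^K$ has two relations:
\begin{align*}
\op{Start}(a,u)&\iff W(a[+],a[+],u[q_0]),\\
\op{Move}(a,u,v)&\iff \bigwedge_{q,q'\in Q}W(a[q,q'],u[q],v[q'])\\
&\qquad\qquad\wedge\bigwedge_{q\in Q}\bigl(W(a[q,-],u[q],a[-])\wedge W(a[-,q],a[-],v[q])\bigr).
\end{align*}
The domain and the relations are subuniverses of powers of $\alg A$. Hence $\Delta_Q$ is pp-interpretable in $\Gamma$.

We encode a partial injection $f$ by $\code f\in\{0,1\}^K$. It has value $1$ at $+$, at $(q,q')$ if $f(q)=q'$, at $(q,-)$ if $q$ is outside the domain of $f$, and at $(-,q)$ if $q$ is outside its range. All other values are $0$. Put $\code\alpha=(\code{\alpha_1},\dots,\code{\alpha_n})$.

Let $\phi(x_1,\dots,x_n)$ be a formula over $\Delta_Q$ without equalities. A variable $u$ is a \emph{root} if $\phi$ has an atom $\op{Start}(x_i,u)$. An atom $\op{Move}(x_i,u,v)$ may be crossed from $u$ to $v$ reading $i$, or from $v$ to $u$ reading $i^{-1}$. A \emph{route} is a sequence of crossings that starts at a root.

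\begin{lemma}\label{lem:routes}
The tuple $\code\alpha$ satisfies $\phi$ if and only if every route avoids the free variables and reads a word that is alive in $\alpha$.
\end{lemma}

\begin{proof}
Take a satisfying assignment. We show by induction that the word of a route is alive, and that $\chi(u[q])=1$ for the variable $u$ and state $q$ reached. For the empty route this follows from $\op{Start}$. Suppose that the route continues forward across $\op{Move}(x_i,u,v)$. If $\alpha_i(q)$ were undefined, then $(1,u[q],0)\in W$, contrary to Lemma~\ref{lem:switch}. So $q'=\alpha_i(q)$ exists, and $(1,u[q],v[q'])\in W$ gives $\chi(v[q'])=1$. Backward crossings are symmetric. Since $x_i[q]=0$ for all $q$, no route reaches a free variable.

Conversely, set $u[q]=1$ if some route reaches $u$ in state $q$. Set all other coordinates of quantified variables to $0$. Atoms whose first argument is quantified hold, because all their switches are $0$. Atoms $\op{Start}(x_i,u)$ hold by definition. Consider $\op{Move}(x_i,u,v)$. If $\alpha_i(q)=q'$, then $(u,q)$ is reached if and only if $(v,q')$ is. If $q$ is outside the domain of $\alpha_i$, then $(u,q)$ is not reached, since all routes are alive. The same holds for $(v,q)$ and the range. So this atom holds too.
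\end{proof}

Let $\alpha^0,\dots,\alpha^{N-1},\beta$ be $n$-automata, where $N\ge1$. A word is \emph{separating} if it is alive in every $\alpha^j$ but not in $\beta$.

\begin{lemma}\label{lem:separating}
Assume that for all $i\ne i'$ there is $j$ with $\alpha^j_i\ne\alpha^j_{i'}$. Let $R$ be the least relation pp-definable from $\Delta_Q$ that contains all $\code{\alpha^j}$. Then $\code\beta\notin R$ if and only if there is a separating word. In that case, if $\phi$ defines $R$, there is a separating word of length at most $3|Q||\phi|$.
\end{lemma}

\begin{proof}
Given a separating word, take the formula consisting of one root and a path of quantified variables that reads this word. Every route moves back and forth along the path. By injectivity, its word is alive in each $\alpha^j$. By Lemma~\ref{lem:routes}, the formula holds at all $\code{\alpha^j}$ and fails at $\code\beta$.

Conversely, let $\phi$ define $R$ and fail at $\code\beta$. Remove equalities by substitution; by the assumption, this identifies no two free variables. All routes avoid the free variables and are alive in every $\alpha^j$. So some route is not alive in $\beta$. The proper prefixes of a shortest such route reach distinct pairs of a variable and a state of $\beta$. There are at most $3|\phi||Q|$ such pairs.
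\end{proof}

\section{Main results}\label{sec:main}

\subsection{Languages of prescribed growth}

Call $S\colon\N\to\N$ \emph{linear-space computable} if a deterministic Turing machine computes $S(n)$ in binary from the input $1^n$ using $O(n)$ cells, including the output. Fix such a function and assume that it is nondecreasing. Choose $D\ge2$ with $S(n)\le D^n$ for all $n\ge1$.

We construct a partial algebra that increments a binary counter with $S(n)$ bits and produces the key on overflow. Arbitrary generators need not encode a tape correctly, and they could drive a much longer computation. Two devices prevent this. If the encoding is ambiguous, the key becomes available at once, and (K) gives short circuits. If it is not, one counter value may still have many representations. We therefore read and write the counter independently, which lets us cut out any part of a computation between two equal counter values.

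We first put the computation of $S$ into a convenient form. A pair of words of equal length over $\Sigma$ is viewed as a word over $\Sigma\times\Sigma$. Our alphabet will have a blank $\square$ and a set of \emph{end symbols}. A nonempty word is \emph{proper} if it has no blank and its last letter, but no other, is an end symbol.

\begin{lemma}\label{lem:clock}
There are such an alphabet $\Sigma$, a map $\op{dig}\colon\Sigma\to[D]$, and disjoint regular languages $L_{\op{idle}},L_{\op{emit}},L_{\op{halt}}$ over $\Sigma\times\Sigma$ with the following properties.
\begin{enumerate}
\item[(i)] If $(u,u')$ belongs to one of them, then $u'$ is proper, and $u$ is proper or all blank.
\item[(ii)] For each $k\ge1$ there is exactly one sequence $\square^k=u_0,u_1,\dots,u_t$ in which the last pair $(u_{t-1},u_t)$ is in $L_{\op{halt}}$ and all earlier consecutive pairs are in $L_{\op{idle}}\cup L_{\op{emit}}$. We call it the \emph{run of width $k$}.
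\item[(iii)] Exactly $S(k)$ pairs $(u_{j-1},u_j)$ of this run are in $L_{\op{emit}}$, and their \emph{addresses} $\op{dig}(u_{j-1})\in[D]^k$ are distinct.
\end{enumerate}
\end{lemma}

\begin{proof}
By tape compression, a deterministic machine can compute $S(k)$ on a tape of $k$ cells with marked ends. Let it then list the first $S(k)$ words of $[D]^k$ on a separate track, enter a special state once for each of them, and halt. Encode configurations as proper words, and let $\op{dig}$ read that track. The one-step relation is regular. Let $L_{\op{emit}}$ consist of the steps from the special state. Let $L_{\op{idle}}$ consist of the other steps and the pairs of $\square^k$ with the initial configuration. Let $L_{\op{halt}}$ pair each halting configuration with itself.
\end{proof}

Take a complete deterministic automaton over $\Sigma\times\Sigma$, with state set $E$, initial state $e_0$ and transition function $\delta$, that recognizes the three languages by sets $E_{\op{idle}},E_{\op{emit}},E_{\op{halt}}\subseteq E$. The partial algebra $\alg P_S$ has three kinds of elements:
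\begin{itemize}
\item the key $\star$;
\item \emph{letters}, each consisting of a position in $\{\op{past},\op{here},\op{future}\}$ and a digit in $[D]$;
\item \emph{states}, each consisting of a \emph{control} $(e,\gamma)\in E\times\{0,1\}$, a \emph{tape symbol} $\sigma\in\Sigma$, and bits $f,f',m,m',X,Y,T$.
\end{itemize}
Informally, $T$ stores the counter, $X$ is a guess of its value, $Y$ is its next value, and $\gamma$ is the carry. The bits $f,f'$ record progress along the tape, and $m,m'$ record whether a coordinate matches the current address.

The \emph{initial state} has control $(e_0,1)$, tape symbol $\square$, $m=m'=1$, and all other bits $0$. A state $q$ and letters $a,a'$ \emph{fit} if $f=1$ exactly when $a$ has position $\op{past}$, and $f'=1$ exactly when $a'$ does.

The algebra has the key operations and a total unary operation $\op{start}$ whose value is the initial state. It also has the operation $\op{alarm}(q,a,a')=\star$, defined when $q,a,a'$ fit and $a,a'$ do not both have position $\op{here}$.

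Each of the remaining operations comes in one version for every control $(e,\gamma)$, defined only on states with that control. Components that are not mentioned stay unchanged.
\begin{itemize}
\item For $\rho,\rho'\in\Sigma$, the operation $\op{step}_{\rho,\rho'}(q,a,a')$ requires that $q,a,a'$ fit. If $a$ has position $\op{here}$, it also requires $\sigma=\rho$, and sets $\sigma:=\rho'$ and $f:=1$. If $a'$ has position $\op{here}$, it sets $f':=1$. It sets $m:=0$ if the digit of $a$ differs from $\op{dig}(\rho)$, and $m':=0$ if that of $a'$ does. Finally, $e:=\delta(e,(\rho,\rho'))$.
\item The unary operation $\op{idle}$ requires $e\in E_{\op{idle}}$ and $f=f'=1$. It \emph{rewinds}, that is, it sets $e:=e_0$, $f,f':=0$ and $m,m':=1$.
\item For $b\in\{0,1\}$, the unary operation $\op{emit}_b$ requires $e\in E_{\op{emit}}$ and $f=f'=1$. It sets
\[
X:=X\vee(b\wedge m),\qquad Y:=Y\vee((b\oplus\gamma)\wedge m'),\qquad\gamma:=b\wedge\gamma,
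\]
in this order, and rewinds.
\item The unary operation $\op{halt}$ requires $e\in E_{\op{halt}}$, $f=f'=1$ and $X=T$. If $\gamma=1$, its value is $\star$. If $\gamma=0$, its value is the initial state with $T$ set to the old value of $Y$.
\end{itemize}

Fix generators in $P_S^\Omega$. A \emph{walk} is a sequence of vectors of states. It begins with a generator or the constant initial state. Each further vector arises from the previous one by $\op{step}$, $\op{idle}$, $\op{emit}$ or $\op{halt}$, with generators as letter arguments. Only key operations produce letters. So every vector generated without key operations is a generator, the end of a walk, or the vector $\bar\star$ obtained by one operation from the end of a walk.

We cut a walk into \emph{passes} after each $\op{idle}$, $\op{emit}$ and $\op{halt}$. We cut it into \emph{rounds} after each $\op{halt}$.

\begin{lemma}\label{lem:long}
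For every $n\ge1$ there are $n$ vectors that generate $\bar\star$, but only by circuits of size at least $2^{S(n)}$.
\end{lemma}

\begin{proof}
Let $\Omega=[n]\times[D]^n$. Let $g_i(j,w)$ be the letter with digit $w_i$ and position $\op{past}$, $\op{here}$ or $\op{future}$ according as $j<i$, $j=i$ or $j>i$.

Key operations cannot be used before $\bar\star$ is obtained, so consider a walk. It starts at the initial state. By induction, $f$ and $f'$ are always both the indicator of $\{(j,w):j<i\}$ for some $i\le n+1$. Only $a=a'=g_i$ fit such a vector. Hence $\op{alarm}$ is never applicable, and each finished pass uses $g_1,\dots,g_n$ in this order. A pass reads the word written by the preceding one. So the passes leading to each application of $\op{halt}$ follow the run of width $n$, and this run can always be followed.

Let $w^0,\dots,w^{S(n)-1}$ be its addresses. Encode the number $\sum_tb_t2^t$ by the indicator of $\{(j,w^t): j\in[n],\ b_t=1\}$. At the emission of $w^t$, both $m$ and $m'$ are the indicator of $[n]\times\{w^t\}$. Thus, when $\op{halt}$ is reached, $X$ encodes the number whose bits were chosen at the emissions, and $Y$ encodes its successor modulo $2^{S(n)}$. The carry is $1$ exactly on overflow. The requirement $X=T$ leaves exactly one choice of bits. Therefore $T$ encodes $0,1,2,\dots$ in successive rounds, and $\bar\star$ first appears at the $2^{S(n)}$th application of $\op{halt}$.
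\end{proof}

\begin{lemma}\label{lem:short}
We have $c_{\alg P_S}(n)\le2^{S(n)+O(n)}$.
\end{lemma}

\begin{proof}
Take at most $n$ generators in $P_S^\Omega$, with $|\Omega|\le2^{O(n)}$. For a vector $a$ of letters, let $\op{past}(a)$ and $\op{here}(a)$ be the sets of coordinates with these positions. A \emph{frame} is a nonempty sequence $a_1,\dots,a_k$ of generators, all of them vectors of letters, such that
\[
\op{past}(a_1)=\emptyset,\qquad \op{past}(a_{i+1})=\op{past}(a_i)\cup\op{here}(a_i).
\]
Its \emph{cells} $\op{here}(a_i)$ are pairwise disjoint. Call the generators \emph{coherent} if, for any two frames of equal length, possibly the same, the last cells intersect.

\emph{Incoherent generators.} Take a shortest pair of frames that violates coherence, of length $k$. The first $k-1$ cells of either frame are nonempty, since otherwise a prefix paired with itself would be a shorter violation. Being disjoint, they come from distinct generators, so $k\le n+1$. Apply $\op{start}$, follow both frames by $k-1$ operations $\op{step}_{\square,\square}$, and apply $\op{alarm}$ to their last members. This gives $\bar\star$, and (K) finishes this case.

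From now on the generators are coherent. All cells are then nonempty, so every frame consists of distinct generators and has length at most $n$. If $\bar\star$ is generated, it is generated without key operations. By (K), it therefore suffices to bound the length of a shortest walk to a given vector. Such a walk repeats no vector. Call a pass or round \emph{complete} if it begins and ends at a cut of the corresponding kind. All but the first and the last are complete.

\emph{Each round has length $2^{O(n)}$.} During the steps of a pass, $f,f'$ only increase and $m,m'$ only decrease. The tape changes only when $f$ does, and $X,Y,T$ are fixed. Apart from the control, the vector thus takes at most $4|\Omega|+1$ values. The control is the same in all coordinates, so the pass has length $O(|\Omega|)$.

In a complete pass, the first letter arguments form a frame whose cells cover $\Omega$. The subscripts of the steps form a pair of words $(u,u')$ from one of the three regular languages. On the $i$th cell the tape has the constant value $u_i$ before the pass and $u'_i$ after it. So the tape after the pass is determined by a partial map from the generators to $\Sigma$, and has at most $(|\Sigma|+1)^n$ possible values.

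Until the end of a round, $T$ is fixed and $X,Y$ only increase. After a rewind, the vector is determined by $\gamma$, the tape, $X$ and $Y$. Hence a round contains at most $2(|\Sigma|+1)^n(2|\Omega|+1)+O(1)$ passes, which proves the claim.

\emph{Each complete round follows a run of width at most $n$.} Its first pass reads $\square^k$ for some $k\le n$. Suppose that one pass writes $u'$ and the next one reads $v$, possibly along a different frame. By coherence, the $i$th cells of the two frames intersect whenever both exist. So one of $u',v$ is a prefix of the other. The word $u'$ is proper, so $v$ is not all blank and is proper too. The end symbols now force $u'=v$. Lemma~\ref{lem:clock}(ii) gives the claim.

\emph{There are at most $n2^{S(n)}$ complete rounds.} The sequence of operations in a complete round is determined by its width $k$ and the $S(k)$ bits chosen at the emissions. As $S$ is nondecreasing, there are at most $n2^{S(n)}$ such sequences. Suppose that two complete rounds use the same one. Perform the earlier round again, keeping its first letter arguments, but taking all second letter arguments from the later round.

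The vectors $f$, $\sigma$, $m$ and $X$ depend only on the operations and the first letters. They evolve as in the earlier round, and $T$ is as in that round. The vectors $f'$, $m'$ and $Y$ depend only on the operations and the second letters. They evolve as in the later round. Every requirement of an operation concerns the control or only one of these two groups, so all operations are applicable. The result of $\op{halt}$ depends only on $Y$. Thus the new round leads from the beginning of the earlier round to the end of the later one. This contradicts the minimality of the walk.

The walk therefore has length at most $(n2^{S(n)}+2)\cdot2^{O(n)}$.
\end{proof}

\begin{theorem}\label{thm:spectrum}
Let $S\colon\N\to\N$ be nondecreasing and linear-space computable. There is a constraint language $\Gamma$, containing all constants and having a semilattice polymorphism, such that for all $n\ge1$,
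\[
2^{S(n)-1}\le\ell_\Gamma(n)\le2^{S(n)+O(n)}.
\]
The language can be computed from a machine for $S$ and its space bound.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:key} to $\alg P_S$, and use Lemmas~\ref{lem:long} and~\ref{lem:short}. Every step of the construction is effective.
\end{proof}

\begin{corollary}\label{cor:undecidable}
The following hold even for languages that contain all constants and have a semilattice polymorphism.
\begin{enumerate}
\item[(i)] No algorithm distinguishes languages with $\ell_\Gamma(n)\le2^{O(n)}$ from languages with $\ell_\Gamma(n)\ge2^{2^{\Omega(n)}}$.
\item[(ii)] Each of the properties $\ell_\Gamma(n)\le2^{O(n)}$ and $\ell_\Gamma(n)\le2^{n^{O(1)}}$ is $\Sigma^0_2$-complete.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Given a Turing machine $M$, let $S(n)=2^n$ if $M$ halts on the empty input within $n$ steps, and $S(n)=0$ otherwise. Theorem~\ref{thm:spectrum} gives a language of the second kind if $M$ halts, and of the first kind if it does not.

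(ii) Both properties are in $\Sigma^0_2$ by Proposition~\ref{prop:general}. It is $\Sigma^0_2$-complete to decide whether a machine prints only finitely often. Let $t(n)$ be the last of its first $n$ steps at which it prints, or $0$ if there is none, and put $S(n)=2^{t(n)}$. If the machine prints finitely often, $S$ is bounded and both properties hold. Otherwise $S(n)=2^n$ infinitely often and both fail.
\end{proof}

\subsection{A dichotomy under pp-interpretations}

We now construct automata with a fixed state set whose separating words are doubly exponential in the number of letters. Reversible automata were used to simulate space-bounded machines in \cite{BMMW}. To work with only logarithmically many letters, we write arbitrary vectors as sums of characters, as is done for programs over dihedral groups \cite{BST}.

A rule $\tau\colon\Z_p^3\to\Z_p$ defines, for each $N\ge3$, a map $\Phi$ on $\Z_p^N$ by $\Phi(x)_j=\tau(x_{j-1},x_j,x_{j+1})$. Here the cells are $0,\dots,N-1$ and indices are taken modulo $N$. Suppose that a symbol $\op{acc}$ is \emph{persistent}, meaning that $\tau(a,\op{acc},b)=\op{acc}$ for all $a,b$. Let $\op{time}(x)$ be the least $t$ with $\Phi^t(x)_0=\op{acc}$, or $\infty$ if there is none. We fix an odd prime $p$ and such a rule for which
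\begin{itemize}
\item[(T1)] for every $N\ge3$, some $x\in\Z_p^N$ has $2^N\le\op{time}(x)<\infty$;
\item[(T2)] deciding whether $\op{time}(x)<\infty$ is PSPACE-hard.
\end{itemize}
To obtain it, take a deterministic machine that stays within its input cells and accepts a PSPACE-complete language. Give it a second mode in which it counts through all contents of its tape in base $4$ and then accepts. Use the usual local encoding of its steps. Cell $0$ is the end marker and turns into $\op{acc}$ on acceptance. Finally, pad the alphabet to odd prime size.

\begin{lemma}\label{lem:simulation}
There is a finite set $Q$ with the following property. From $x\in\Z_p^N$, $N\ge3$, one can construct in polynomial time $n$-automata $\alpha^0,\dots,\alpha^{N-1},\beta$ on $Q$, with $n=\lceil\log_2N\rceil+2$, that satisfy the assumption of Lemma~\ref{lem:separating}. A separating word exists if and only if $\op{time}(x)<\infty$, and every separating word has length at least $\op{time}(x)$.
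\end{lemma}

\begin{proof}
Put $k=n-2$. Each cell $c$ has a \emph{record} $(y_c,z_c,s_c)\in\Z_p\times\Z_p\times\{1,-1\}$, initially $(x_c,0,1)$. Let $Q$ be the set of triples of records. The automaton $\alpha^j$ stores the records of the cells $j-1,j,j+1$. The letters act on each stored cell $c$ as follows:
\begin{itemize}
\item a letter $i\le k$ changes the sign of $s_c$ if the $i$th binary digit of $c$ is $1$;
\item the letter $k+1$ adds $s_c$ to $z_c$;
\item the letter $k+2$ exchanges $y_c$ and $z_c$. It is defined only if $z_j=\tau(y_{j-1},y_j,y_{j+1})$.
\end{itemize}
These are partial injections, and any two letters act differently in some $\alpha^j$. The automaton $\beta$ is like $\alpha^0$, but its letter $k+2$ also requires $z_0\ne\op{acc}$. Rename the states of each automaton so that its initial state is $q_0$.

Consider a word that is alive in all $\alpha^j$. The copies of a record stay equal while it is read, so the word acts on global vectors $(y,z,s)$. Only $k+2$ and its inverse change $y$. The first replaces $y$ by $\Phi(y)$, and the second replaces it by a preimage under $\Phi$. By induction, after $t$ letters we have $\Phi^a(x)=\Phi^b(y)$ for some $a\le t$ and $b\ge0$. If the word is not alive in $\beta$, then $y_0=\op{acc}$ holds just before or just after the first letter that $\beta$ cannot read. By persistence, $\op{time}(x)$ is at most the length of the word.

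Conversely, the first $k$ letters can turn $s$ into the restriction of any character of $\Z_2^k$ to the cells. Since $p$ is odd, these restrictions span $\Z_p^N$. So the first $k+1$ letters can give $z$ any value without changing $y$. We may therefore repeatedly set $z=\Phi(y)$ and apply $k+2$. If $\op{time}(x)<\infty$, we eventually do so with $z_0=\op{acc}$, and the resulting word is separating.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $\Gamma$ be a constraint language.
\begin{enumerate}
\item[(i)] If $\Gamma$ has few subpowers, then $\ell_\Delta(n)\le2^{n^{O(1)}}$ for every $\Delta$ pp-interpretable in $\Gamma$.
\item[(ii)] Otherwise $\Gamma$ pp-interprets a language $\Delta$, consisting of one binary and one ternary relation, with $\ell_\Delta(n)=\Omega(2^{2^{n-2}})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Proposition~\ref{prop:general}, as $\Delta$ has few subpowers. For (ii), let $\Delta=\Delta_Q$ with $Q$ from Lemma~\ref{lem:simulation}. Given $n\ge4$, put $N=2^{n-2}$ and choose $x$ as in (T1). The resulting $n$-automata have a separating word, but none shorter than $2^N$. By Lemma~\ref{lem:separating}, every definition of the relation generated by the tuples $\code{\alpha^j}$ has length at least $2^N/(3|Q|)$.
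\end{proof}

\begin{corollary}\label{cor:class}
A class of constraint languages closed under pp-interpretations contains no language $\Delta$ with $\ell_\Delta(n)\ge2^{2^{\Omega(n)}}$ if and only if all its members have few subpowers.
\end{corollary}

\section{The subpower membership problem}\label{sec:smp}

For a finite algebra $\alg B$, the problem $\SMP(\alg B)$ asks whether a given tuple lies in the subpower generated by other given tuples. It is in NP for algebras of finite signature with few subpowers \cite{BMS}, and it can be EXPTIME-complete in general \cite{Kozik}. One motivation for short definitions in \cite{BK} is that a pp-formula can certify non-membership.

Shriner \cite{Shriner} constructed algebras with hard subpower membership that satisfy any given consistent strong linear Mal'tsev condition not implying few subpowers. Our construction starts instead from an arbitrary language, and produces the polymorphism algebra of a finite language.

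\begin{theorem}\label{thm:smp}
Let $\Gamma$ be a constraint language without few subpowers, and let $\alg B$ be the polymorphism algebra of the language $\Delta$ from Theorem~\ref{thm:dichotomy}(ii). Then $\SMP(\alg B)$ is PSPACE-hard.
\end{theorem}

\begin{proof}
Given $x$, construct the automata of Lemma~\ref{lem:simulation}. By Lemma~\ref{lem:separating}, $\code\beta$ is generated by $\code{\alpha^0},\dots,\code{\alpha^{N-1}}$ if and only if $\op{time}(x)=\infty$. The claim follows from (T2), since PSPACE is closed under complement.
\end{proof}

Hence, unless NP equals PSPACE, these algebras have no polynomial certificates of non-membership of any kind.

\section{Discussion}\label{sec:discussion}

\subsection{Growth under pp-interpretations}

Bul\'in and Kompatscher ask whether polynomial length is preserved by pp-interpretations \cite[Question 6.2]{BK}. For exponential length the answer is negative: by Theorem~\ref{thm:dichotomy}, every language that has exponential definitions but lacks few subpowers is a counterexample. Their conjecture would improve the bound in Theorem~\ref{thm:dichotomy}(i) to a polynomial. Every class closed under pp-interpretations would then either have polynomial growth throughout or contain a language of doubly exponential growth.

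We do not know whether our two theorems have a common strengthening. The obstacle is the upper bound, since we control the relation $W$ only when its switch is $0$ or $1$.

\begin{question}
Let $\Gamma$ lack few subpowers, and let $S$ be as in Theorem~\ref{thm:spectrum}. Does $\Gamma$ pp-interpret a language $\Delta$ with $\log_2\ell_\Delta(n)=S(n)+O(n)$?
\end{question}

\subsection{Small domains and conservative languages}

The domains in Theorem~\ref{thm:spectrum} are large and depend on $S$. A classification therefore remains possible in restricted settings.

\begin{question}
Which growth rates occur on a three-element domain, and which occur for languages containing all unary relations? Is exponential growth decidable in these cases?
\end{question}

\end{document}
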